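# On the possibility of predicting the behavior of patient rational agents

Claude

*Autonomous unpublished manuscript*

Foster and Young showed that perfectly rational players with private, continuously distributed payoffs may be unable to learn to predict one another, whatever their beliefs. We show that patience can restore prediction without sacrificing exact optimization or rational expectations. Consider a finite game repeated with observed actions and a common discount factor, with private payoffs drawn independently from compact convex sets. Suppose that every game that can be drawn has a feasible payoff vector strictly above the minmax levels. Then, beyond a level of patience that does not depend on the priors, there is a Bayesian Nash equilibrium in which play almost surely becomes deterministic in finite time. From then on every forecast is exactly right, and the players follow a Nash equilibrium of the repeated game that was drawn. The nearly zero-sum games of Foster and Young violate this hypothesis. For them we obtain the same conclusion with probability arbitrarily close to one, provided the noise has a small range, its density is bounded above and away from zero, and the discount rate is small relative to the range. No communication channel or public randomization is used. The equilibria are not claimed to be perfect.

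## Rational Expectations vs. Predictability

Nash equilibrium asks a player to optimize and to be right about what the others will do. When payoffs are private, being right has to be learned from play. Foster and Young (1), building on Jordan (2), proved that the two demands can conflict. Fix the discount factors, and let the payoffs be a sufficiently small random perturbation of a game such as matching pennies. Then someone almost surely fails to learn the probabilities with which his opponent acts. This holds even under rational expectations, which Foster and Young single out as the natural candidate for the best beliefs a player could have.

Rational expectations are also the beliefs of the standard economic model, Bayesian equilibrium. In that model beliefs cannot be designed to steer the players. Each player understands how the others learn and manipulates them whenever it pays. Can such players come to predict each other when there is a continuum of types and no single plan suits them all?

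We show that in two broad classes of games they can, if they are patient. Moreover, learning comes to an end: after finitely many periods the forecast errors are zero.

**An Example.** Row and Column play matching pennies, and Row wins a dollar on a match. Suppose that Row also gets a small extra utility $e$ from two heads and loses $e$ from two tails. Her minmax payoff is $-e^2/4$, and Column's is 0. Consider a fixed schedule that uses two heads a fraction $1/2-e/8$ of the time and a mismatch otherwise. It gives each player about $e/4$. Cheating once is worth at most $2(1-\delta)$, where $\delta$ is the discount factor. Hence patient players can enforce the schedule, and nobody needs to randomize.

The difficulty is to reach such a schedule when tastes are private. The right schedule depends on the tastes, and each player would like to misrepresent them to get better terms. Furthermore, two players whose tastes are almost exactly opposed have almost nothing to lose, so threats cannot discipline them. Whatever such types do, all other types are free to imitate.

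Earlier positive results do not resolve this difficulty. Kalai and Lehrer (3) obtain prediction from an absolute continuity condition, which holds in Bayesian equilibrium with countably many types but need not hold with a continuum (see also ref. 4). Jordan (5) and Nyarko (6) allow a continuum, but their convergence results concern forecasts and empirical frequencies rather than the strategies of the realized types. Levy (7) shows that the play of a Bayesian equilibrium can remain far from that of every exact equilibrium of the true game. Foster and Young (8) and Noguchi (9) obtain approximate equilibrium by relaxing exact optimization. Norman (10) treats classes of games that include coordination games, and Wyeth et al. (11) treat countable classes of games.

The closest work on Bayesian equilibrium is that of Pęski (12); see also ref. 13. He constructs sequential equilibria in which information is revealed finitely many times, assuming finitely many types and an open set of belief-free equilibria (14). We make neither assumption, though our solution concept is weaker. The route of announcing types and then applying the folk theorem is not generally available, because the undiscounted game may have no equilibrium at all (15, 16).

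**The Learning Model.** There are $n\ge2$ players. Player $i$ has a finite set $X_i$ of at least two actions, and $X=\prod X_i$. His *type* is his payoff function $u_i\in\mathbb R^X$. Types are drawn once, independently, from commonly known priors $\nu_i$ on compact sets $U_i$. Each player knows only his own type. Actions are observed, and $i$ maximizes the expectation of $(1-\delta)\sum_t\delta^{t-1}u_i(x^t)$, where $0<\delta<1$.

We write $u\cdot\pi$ for the expected payoff under a distribution $\pi\in\Delta(X)$. The minmax payoff of type $u$ of player $i$ is
$$v_i(u)=\min_{q_{-i}}\max_{x_i}u(x_i,q_{-i}),$$
where the opponents mix independently.

A strategy $g_i$ assigns, measurably, a mixed action $g_i(u,h)$ to each type $u$ and finite history $h$. Let $r_i(u,h)$ be the product of the probabilities that type $u$ gives to his own actions along $h$. A forecast $f_i(h)$ of $i$'s next action satisfies *rational expectations* if, for every $h$,
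$$f_i(h)\int r_i(u,h)\,d\nu_i=\int r_i(u,h)\,g_i(u,h)\,d\nu_i. \tag{1}$$
By independence, facing $g_{-i}$ with unknown types is the same as facing $f_{-i}$. A *Bayesian equilibrium* is a strategy profile in which every type plays a best reply.

Foster and Young require optimality against the forecasts even at histories that are never reached. To meet this requirement, keep the forecasts and let each type best reply at such histories. The distribution of play is unchanged.

**Prediction.** We say that play *settles* at a finite history $h$ if there is an infinite sequence of action profiles, determined by $h$, such that:

1. along this sequence, both the forecasts and the strategies of the realized types put probability one on the next profile; and
2. the continuation strategies of the realized types form a Nash equilibrium of the repeated game in which the realized payoffs are commonly known.

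This is stronger than the two criteria of ref. 1, which ask only that forecast errors and the distance from Nash behavior vanish on average.

**Two Possibility Theorems.** The first theorem assumes the usual condition of the folk theorem, one game at a time.

**Theorem 1.** *Let the sets $U_i$ be compact and convex. Suppose that for each $(u_1,\dots,u_n)\in\prod U_i$ there is a $\pi\in\Delta(X)$ with $u_i\cdot\pi>v_i(u_i)$ for all $i$. Then there is a $\bar\delta<1$ such that, for every $\delta\ge\bar\delta$ and all independent priors on these sets, there is a Bayesian equilibrium in which play settles with probability one. The expected settling time has a bound that depends only on $\delta$ and the sets $U_i$.*

The sets may be arbitrarily large. Indeed, any opportunity for mutual gain, however small, supplies the hypothesis.

**Corollary.** *Take any finite game with bounded, independent, private payoffs. Let each player also choose in each period whether to do an observable favor, which costs him $c$ and gives each other player $b$, where $(n-1)b>c>0$. If the common discount factor is close enough to one, there is a Bayesian equilibrium in which play settles with probability one.*

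To see this, replace the type sets by their closed convex hulls. Favors do not change the minmax payoffs. A Nash equilibrium of the original stage game, combined with favors by everyone, exceeds them by at least $(n-1)b-c$.

The second theorem concerns the games of ref. 1, with no favors added. Let $\Omega=[-1/2,1/2]^X$.

**Theorem 2.** *Let $(A,-A)$ be a finite zero-sum game, with at least two actions per player, in which every equilibrium has full support. Let $u_1=A+\lambda\omega_1$ and $u_2=-A-\lambda\omega_2$, where $\omega_1,\omega_2$ are independent and have fixed densities on $\Omega$ that are bounded above and away from zero.*

*(a) For every $\varepsilon>0$ there is a $c>0$ such that, if $\lambda\le c$ and $1-\delta\le c\lambda$, there is a Bayesian equilibrium in which play settles with probability at least $1-\varepsilon$.*

*(b) There is a $c'>0$ such that play never settles if $\lambda<c'(1-\delta)$.*

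For small perturbations, then, the deciding quantity is the ratio of uncertainty to impatience. Part (a) does not contradict ref. 1, where the bound on $\lambda$ depends on the discount factors. It shows that this dependence is unavoidable, even under rational expectations. Part (b) is an elementary version of their argument. It also shows that $\varepsilon$ cannot be zero, since the realized perturbation is very small with positive probability. Hence the strict-gain hypothesis of Theorem 1 cannot simply be dropped.

Both theorems assert existence, not a property of all equilibria. We leave open whether the threats can be made credible, and whether the probability in (a) can be made to approach one with $\lambda$ held fixed.

**Three Preliminary Lemmas.** Throughout the proofs, payoffs are scaled to lie in $[-1,1]$. Distances are Euclidean unless otherwise indicated, and $e_x$ is the unit vector of the profile $x$.

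The first lemma punishes all types at once. It is a form of Blackwell's approachability theorem (17), proved by Zinkevich's gradient method (18).

**Lemma 1.** *Let $U_i$ be convex with diameter at most $D>0$, and let $P\ge v_i$ be convex and 1-Lipschitz on $U_i$. The opponents of $i$ have strategies, independent of their types, that hold every type $u\in U_i$ to at most $P(u)+2D\sqrt{1-\delta}$.*

*Proof.* Start from any $u^1\in U_i$. In period $t$ the opponents minmax the type $u^t$. Let $s^t$ be a subgradient of $P$ at $u^t$ of norm at most 1, and let $u^{t+1}$ be the projection of $u^t-\eta(s^t-e_{x^t})$ on $U_i$. For every $u\in U_i$,
$$[u(x^t)-P(u)]-[u^t(x^t)-P(u^t)]\le(s^t-e_{x^t})\cdot(u^t-u)\le\frac{|u^t-u|^2-|u^{t+1}-u|^2}{2\eta}+2\eta .$$
The second bracket has nonpositive expectation. The discounted average of the right side is at most $(1-\delta)D^2/2\eta+2\eta$. Take $\eta=D\sqrt{1-\delta}/2$. ∎

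The second lemma refines the deterministic schedules of Sorin (19) and Fudenberg and Maskin (20). It allows actions to serve as exactly costless messages.

**Lemma 2.** *Fix $\gamma>0$ and integers $K\ge0$ and $N\ge2(K+1)/\gamma$, and suppose that $\beta=\delta^N\ge1/2$. Divide time into blocks of $N$ periods. Block $k$ begins with at most $K$ arbitrary profiles, after which a target $y_k\in\Delta(X)$ with all entries at least $\gamma$ becomes known. The remaining profiles can be prescribed, as a function of the past and the target, so that every type $u$ receives from the first $k$ blocks*
$$(1-\beta)\sum_{j\le k}\beta^{j-1}u\cdot y_j-\beta^k(1-\delta)\,u\cdot b_{k+1},\qquad\text{where }\|b_{k+1}\|_1\le4|X|.$$

*Proof.* Give the periods of a block the weights $1,\delta,\dots,\delta^{N-1}$, whose sum is $\Lambda\ge N/2$. Let $b_1=0$, and suppose that the entries of $b_k$ are at least $-2$ and sum to zero. Subtract from $b_k+\Lambda y_k$ the weighted unit vectors of the arbitrary profiles. The resulting entries are at least $-2+\Lambda\gamma-K\ge-1$, and they sum to the remaining weight.

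In each remaining period, prescribe a profile whose entry is positive and subtract that period's weight from the entry. At the end the entries are at least $-1$ and sum to zero. Divide by $\beta$ to obtain $b_{k+1}$. The weighted sum of the block's unit vectors is $\Lambda y_k+b_k-\beta b_{k+1}$, and the formula follows by telescoping. ∎

In particular, once the target is a constant $y$, the payoff from any period on is within $(2N+4|X|)(1-\delta)$ of $u\cdot y$.

The third lemma provides equilibria of games whose payoffs are determined together with the strategies, in the spirit of ref. 21. Consider a tree in which, at each node, the players simultaneously choose observable moves from finite sets. Player $i$'s payoff is jointly continuous in his type, the infinite path, and a parameter $z$. The parameter lies in a nonempty compact convex metrizable subset $Z$ of a locally convex space.

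Given forecasts $f$ and the parameter $z$, each type has a value at each node. A move is *optimal* if it attains this value. The values of nodes and moves are jointly continuous in $(u,f,z)$, because payoffs are uniformly approximated by functions of finitely many moves. For the same reason, a strategy that uses only optimal moves is a best reply.

**Lemma 3.** *For every continuous map $(f,z)\mapsto\zeta(f,z)\in Z$, there are $g$, $f$, and $z$ such that $z=\zeta(f,z)$, Eq. 1 holds, and every type uses only optimal moves.*

*Proof.* Following ref. 22, represent a strategy of $i$ by a probability measure on pairs of a type and a pure plan, with marginal $\nu_i$. These measures form a weakly compact convex set.

Given $(f,z)$, take the measures concentrated on pairs in which the plan is optimal for the type at every node. This set is convex. It is nonempty, since choosing the first optimal move is measurable. Its graph is closed, since it is defined by the vanishing, at each node, of the integral of a jointly continuous loss.

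Given the measures, take the forecasts that satisfy Eq. 1. This set is also nonempty and convex. Its graph is closed because agreement of a plan with a finite history is an open and closed event.

Apply the Fan–Glicksberg theorem (23) to these two correspondences and $\zeta$. Finally, pass to the equivalent behavior strategies, assigning optimal moves at unreached nodes and to an exceptional null set of types. ∎

**Proof of Theorem 1.** We begin with the idea. The players bargain repeatedly under a rule that gives an honest player a margin over his minmax payoff, whatever the others say. We make no attempt to stop them from lying. A type who has optimized for a long time must nevertheless have earned a margin on average, unless he has been unlucky. The average of past outcomes is therefore acceptable to *every type who could have produced the history*, and it can be frozen as a precedent. The prospect of freezing changes the earlier incentives, so the freezing rule must be part of the fixed point.

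*The bargaining rule.* The continuous function $\max_\pi\min_i[u_i\cdot\pi-v_i(u_i)]$ has a positive minimum $10\kappa$ on $\prod U_i$, where $\kappa\le1/5$. Choose finite sets of reports $M_i\subset U_i$ that are $\kappa$-dense in the maximum norm. For each report profile $m$, mix a maximizing $\pi$ with the uniform distribution, giving the latter weight $\kappa$. Call the result $\tau(m)$. Its entries are at least $\gamma=\kappa/|X|$. If type $u$ makes a nearest report $m_i$, then
$$u\cdot\tau(m_i,m_{-i})\ge v_i(u)+6\kappa\quad\text{for all }m_{-i}. \tag{2}$$

Choose $K$ and maps from $X_i^K$ onto $M_i$, so that any $K$ actions spell a report. Choose $N$ as in Lemma 2, and let $D>0$ bound the diameters of the $U_i$. Choose $\bar\delta$ so that, for $\delta\ge\bar\delta$, we have $\beta=\delta^N\ge1/2$ and
$$2D\sqrt{1-\delta}+4(N+|X|)(1-\delta)<2\kappa. \tag{3}$$

*The auxiliary game.* In each block the players choose actions freely $K$ times. Let $\tau_k$ be the outcome of the reports in block $k$. Blocks are grouped into *windows* of $T$ blocks. If the node $h$ ends a window, let $\pi(h)$ be the arithmetic mean of the $\tau_k$ in that window.

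For each such $h$, the parameter $z$ specifies a fraction $\rho(h)\in[0,1]$ and convex 1-Lipschitz functions $W_i(\cdot,h)$ on $U_i$ such that
$$\max\{u\cdot\pi(h),\ v_i(u)+2\kappa\}\le W_i(u,h)\le1 .$$
The set of parameters is nonempty and convex, and it is compact in the product topology by the Arzelà–Ascoli theorem.

At $h$, the fraction $\rho(h)$ of what remains of the game is frozen. Specifically, let $h_1,h_2,\dots$ be the ends of the windows on a path, and let $a_j=\prod_{l\le j}(1-\rho(h_l))$, with $a_0=1$. If block $k$ lies in window $j+1$, it pays
$$a_j\,u\cdot\tau_k+\sum_{l\le j}(a_{l-1}-a_l)W_i(u,h_l), \tag{4}$$
and it has weight $(1-\beta)\beta^{k-1}$.

Fix any $f$ and $z$, a player $i$, and a window ending at $h$. Number its blocks $1,\dots,T$. Let $V_k(u)$ be the value from the start of block $k$, discounted to that point and computed as if nothing had yet been frozen. Let $V_{T+1}(u)$ be the corresponding value at $h$, including the freezing at $h$. These functions, and those at the intermediate nodes, are convex, 1-Lipschitz, and bounded by 1 in absolute value. Let $\bar V_i(u,h)$ be the mean of $V_1,\dots,V_T$.

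During block $k$ the value moves in $K$ steps from $V_k$ to $(1-\beta)u\cdot\tau_k+\beta V_{k+1}$. Split each step in two. The player's own move lowers the value by a nonnegative *loss*. The opponents' moves then change it by an amount that we call *luck*, which has mean zero under $f$. Summing over the window gives
$$(1-\beta)T\,[\bar V_i(u,h)-u\cdot\pi(h)]=\beta(V_{T+1}-V_1)+\mathrm{Loss}_i(u,h)-\mathrm{Luck}_i(u,h). \tag{5}$$
Define
$$L(h)=\max_i\max_{u\in U_i}\frac{|\mathrm{Luck}_i(u,h)|}{(1-\beta)T}.$$
Given $f$ and $z$, this depends only on the public history.

**Lemma 4.** *There is a $T$, depending only on $\delta$ and the sets $U_i$, such that for all $f$, $z$, and windows:*

*(i) $\bar V_i(u,h)\ge v_i(u)+5\kappa$ for all $u\in U_i$;*

*(ii) if $L(h)\le2\kappa$ and type $u$ has no loss in the window, then $u\cdot\pi(h)\ge\bar V_i(u,h)-3\kappa$;*

*(iii) conditional on the start of the window, $L(h)\le\kappa$ with $f$-probability at least $1/2$.*

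*Proof.* Take $(1-\beta)T\ge2/\kappa$. By Eq. 2, honest reporting gives $V_k\ge v_i+6\kappa-4\kappa\beta^{T-k+1}$. Averaging proves (i), and Eq. 5 proves (ii).

For (iii), luck is a sum of $KT$ martingale differences, each bounded by 2 and 2-Lipschitz in $u$. Choose a finite net in each $U_i$ with mesh $(1-\beta)\kappa/4K$. It suffices that luck be at most $(1-\beta)T\kappa/2$ in absolute value at every net point. By Chebyshev's inequality, this fails at a given point with probability at most $16K/[(1-\beta)^2\kappa^2T]$. The nets do not depend on $T$, so a large $T$ will do. ∎

Now apply Lemma 3 to the map $\zeta$ given by
$$\rho(h)=\min\{1,(2-L(h)/\kappa)^+\},\qquad W_i(u,h)=\max\{u\cdot\pi(h),\ \bar V_i(u,h)-3\kappa\}.$$
This map is continuous, and it takes values in $Z$ by (i). The resulting equilibrium has two properties.

First, by (iii), the number of windows until $a_j=0$ has mean at most 2.

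Second, suppose that $a_{l-1}>a_l$. Then $a_{l-1}>0$, so a type who uses optimal moves has no loss in window $l$. Also $\rho(h_l)>0$, so (ii) applies. Hence
$$W_i(u,h_l)=u\cdot\pi(h_l)\quad\text{whenever }a_{l-1}>a_l\text{ and type }u\text{ has moved optimally.} \tag{6}$$

*The repeated game.* In the first $K$ periods of each block the players use their auxiliary strategies. The rest of the block is prescribed by Lemma 2, with target
$$y_k=a_j\tau_k+\sum_{l\le j}(a_{l-1}-a_l)\pi(h_l).$$
Once $a_j=0$, the target is constant and all periods are prescribed.

Suppose that $i$ is the first to depart from a prescription, and does so in block $k$. Let $\Psi(u)$ be his auxiliary value from block $k+1$ on, including the frozen terms, discounted to the start of that block. The free moves of block $k$ have already been made, so the function $\Psi$ is publicly known. It is convex, 1-Lipschitz, and at least $v_i+2\kappa$. The others punish $i$ by Lemma 1 with $P=\Psi-2\kappa$. Simultaneous departures may be treated arbitrarily.

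No strategy earns more than the auxiliary value. To see this, compare it with the auxiliary strategy that makes the same free moves and plays optimally after a departure. On a path without departures, the actual payoff is $(1-\beta)\sum\beta^{k-1}u\cdot y_k$. This is at most the auxiliary payoff, because $W_i\ge u\cdot\pi$.

If there is a departure in block $k$, discount everything to the start of that block. By Lemma 2, the earlier blocks pay at most $4|X|(1-\delta)$ more than in the auxiliary game. The rest of actual play is worth at most
$$\Psi-2\kappa+2D\sqrt{1-\delta}+2N(1-\delta),$$
whereas the rest of auxiliary play is worth at least $\Psi-2N(1-\delta)$. Eq. 3 completes the comparison.

By Eq. 6, the proposed strategy earns exactly the auxiliary value. We therefore have a Bayesian equilibrium.

After at most $2NT$ periods in expectation, $a_j=0$, and all types follow one publicly known sequence with a constant target $y$. For the realized types $\Psi(u_i)=u_i\cdot y$, again by Eq. 6. By Eq. 3, any departure is then strictly unprofitable. The punishments do not depend on types, so the continuation is a Nash equilibrium of the realized game. This concludes the proof of Theorem 1. ∎

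**Proof of Theorem 2.** Normalize the value of $A$ to zero.

Part (b) is short. No pure strategy is optimal in $A$, so player 1 has a reply worth at least some $c_0>0$ to each pure action. In a Nash equilibrium of the realized repeated game, player 2 gets at least $-\lambda/2$, so player 1 gets at most $3\lambda/2$. If player 2's first action is pure, player 1 can get $(1-\delta)c_0-\lambda/2$. Thus settling requires $\lambda\ge(1-\delta)c_0/2$.

For part (a), no bargaining rule can satisfy Eq. 2, because exactly opposed types may meet. Such pairs must at some point be released into an equilibrium that we do not control, and others must not be tempted to join them. We use several rounds of haggling. The first almost always ends in agreement. The later rounds serve only to keep every type willing to wait, and they make release depend on two simultaneous, individually unlikely moves.

It suffices to consider an arbitrary sequence along which $\lambda\to0$ and $(1-\delta)/\lambda\to0$, and to construct the equilibrium far enough along it. All terms $o(1)$ refer to this sequence and are uniform in types.

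*Contracts.* Each player's optimal strategies in $A$ form the intersection of his simplex with an affine space. This intersection misses the boundary, so it is a single point. Let $\pi_0=p^*\otimes q^*$ be the equilibrium distribution. If $(p,q)$ is optimal in $A+\lambda\omega$, the value of that game lies between $\lambda\omega\cdot(p^*\otimes q)$ and $\lambda\omega\cdot(p\otimes q^*)$. Since $(p,q)\to(p^*,q^*)$ uniformly, $v_i(u)=u\cdot\pi_0+o(\lambda)$.

Let $d=|X|-2\ge2$. Choose profiles $x(1),\dots,x(d)$ whose unit vectors $e_1,\dots,e_d$, together with $A$ and the constant vector $\mathbf 1$, form a basis. Let $y_1,\dots,y_d,y_0$ be the dual vectors corresponding to $e_1,\dots,e_d,A$. The *coordinates* of a type $\omega$ are $\theta_j=\omega\cdot y_j$. They are bounded in absolute value by some $B$. The density assumption gives a constant $C$ with the following property.

(D) Given all entries of $\omega$ except $\omega(x(j))$, the coordinates other than $\theta_j$ are fixed, and $\theta_j$ has a density between $1/C$ and $C$ on an interval of length one.

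A *contract* is an affine function $G(\theta)=q_0+\sum_{j\ge1} q_j\theta_j$ with $|q_j|\le4(B+1)$ for $j\ge1$. It is carried out by the schedule of Lemma 2 with the constant target
$$\pi_0+k\Big(\lambda q_0y_0+\sum_{j\ge1} q_jy_j\Big).$$
Here $k>0$ depends only on $A$ and the basis. It is chosen so that, for any finite list of contracts and small $\lambda$, these targets have entries at least $\frac12\min_x\pi_0(x)$.

A player's *gain* is his payoff minus $u\cdot\pi_0$, divided by $k\lambda$. Lemmas 1 and 2 give three facts.

- From any period on, a contract gives player 1 the gain $G+o(1)$ and player 2 the gain $-G+o(1)$, each evaluated at his own coordinates.
- A bounded number of arbitrary periods contributes $o(1)$, as does any stretch of the schedule for $\pi_0$.
- Punishment holds every type to a gain of $o(1)$, and a best reply to anything gains at least $-o(1)$.

Let $\sigma$ be the reciprocal of a large integer, depending only on $C$ and $k$. Let $w>0$ be small given $\sigma$, with $2Cw<\varepsilon$. Put $\xi=\sigma w$, $w_1=w_2=w$, and $w_j=\xi$ for $j\ge3$.

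*Rounds $1,\dots,d$.* Player 1 speaks in round 1, and player 2 speaks in the others. In round $j$, let $s$ be the speaker's $j$th coordinate and $r$ the responder's. The speaker names a point $a$ of the grid $\ell\mathbb Z\cap[-B-1,B+1]$, where $\ell=\sigma^2w_j/2$. The responder either *passes*, which leads to the next round, or names a grid point $b$ with $|b-a|\ge w_j$. In the latter case they agree forever on the contract that gives
$$(s-b)^2-(s-a)^2+F\ \text{ to the speaker},\qquad(r-a)^2-(r-b)^2-F\ \text{ to the responder}.$$
Apart from the fee $F$, this is a sum of posted-price trades, as in ref. 24.

We first study an idealized round, in which a pass is worth zero to both players and the speaker's negative gains are replaced by zero. Each player's type is distributed by his prior conditional on a *cell*, which is initially $\Omega$. After a move, the mover's cell shrinks to the part on which that move is best. Moves whose new cell has empty interior are deleted.

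If the responder's cell has interior points with $|r-a|<w_j$, set $F=w_j^2$. Otherwise delete the pass and set $F=w_j^2-\ell^2$, so that every type in his cell can gain at least $\ell^2$. Note that $w_j$ is a multiple of $\ell$. In either case, almost every responder has a unique best move: he passes if $|r-a|<w_j$, and otherwise names the grid point $b(r)$ nearest to $r$. Each of his moves is best on an interval of values of $r$.

**Lemma 5.** *If $w$ is small, every best report of the speaker is within $\sigma^2w_j$ of $s$. Each report is best on an interval of values of $s$, and ties occur at only finitely many values.*

*Proof.* By (D), $r$ has density at most $C$. Let $E_0=E(s-b(r))^2+w_j^2$. The report nearest to $s$ earns at least $E_0-\frac54\ell^2-10Cw_j^3$, where the last term accounts for passes. A report with $|s-a|\ge2\ell$ earns at most $E_0-4\ell^2$. This proves the first claim.

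Best reports therefore never produce negative gains. Hence they are exactly the maximizers of the untruncated expected gain, which is affine in $s$. Its slope is within $4Cw_j^2$ of $2a-2Eb(r)$, so distinct reports have distinct slopes when $w$ is small. ∎

Thus all cells are compact convex sets with interior, cut from $\Omega$ by interval constraints on coordinates. By continuity, every type in a cell has a best move that has not been deleted.

*The last round.* After $d$ passes, let $\bar a=(a_1,\dots,a_d)$ be the speakers' reports. Define $t=\theta_2-a_2$ for player 1 and $t=\theta_1-a_1$ for player 2, each using his own coordinates.

A player's cell imposes only the constraint $|t|\le w$ on that coordinate. In the coordinate that defines his opponent's $t$, he is within $\sigma\xi$ of $\bar a$. In coordinates $3,\dots,d$ he is within $\xi$. Call a type *near* if it satisfies these last two bounds with $\xi$ replaced by $2\xi$. By (D),
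$$\Pr(|t|\le4\xi\mid\text{cell})\le\frac{8C^2\xi}{w-4\xi}\le16C^2\sigma. \tag{7}$$

An *order* with sign $\pm$ is the contract that gives its author $\pm t$. It changes a near opponent's gain by at most $2\sigma\xi$.

If some player has $|t|\ge\xi$ throughout his cell, then $t$ has constant sign there. In this case the players agree that one such player places an order of that sign and pays $\xi/2$. Otherwise they choose simultaneously whether to *trade* or *stay*, and each trader then names a sign.

- A lone trader places his order and pays $\xi$.
- If both trade, each places half an order and nothing is paid.
- If both stay, they are *released*, and play is unrestricted forever.

*The auxiliary game.* In the repeated game each move is sent by a fixed string of actions, while the listener repeats a fixed action. The simultaneous choice takes one period. After each pass the players wait on the schedule for $\pi_0$ for $\lceil\log\alpha/\log\delta\rceil$ periods. We let $\alpha\to0$ so slowly that $1-\delta$ and the errors in the three facts above are $o(\alpha^{d+1})$. Any departure from these rules is punished.

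In the auxiliary game departures are impossible, and payoffs are modified in three ways.

1. *Floor.* The gain from an agreement in round $j$, measured from its start, is raised to $\chi_j=(\alpha/2)^{d+2-j}$ if it is lower. The last round has $j=d+1$.
2. *Cap.* On release, a type whose optimal continuation gain exceeds $25(2B+2)/k$ pays the excess.
3. *Fine.* Staying costs a nonnegative continuous function of the type, which vanishes unless the type is near and $|t|\ge3\xi$. On a neighborhood of the part of the cell where $|t|\ge4\xi$, the fine is a constant so large that trading is always better.

The payments under the cap depend continuously on the forecasts. In the original units they are 2-Lipschitz functions from $U_i$ to $[0,2]$, so they can serve as the parameter in Lemma 3. Take an equilibrium given by that lemma. All its values, measured as gains, are bounded along the sequence.

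A player who plans to trade in the last round is sure of an agreement. Hence, at any time before agreement or release, every type can secure at least $\chi_1/2$. Likewise, a responder who passes in round $j$ secures $(2-o(1))\chi_j$, which exceeds that round's floor.

**Lemma 6.** *At every node up to the start of the last round, the types whose own previous moves were all optimal lie within $o(1)$ of the cell. The posterior converges in total variation to the prior conditional on the cell.*

*Proof.* We use induction on the rounds, showing also that $r_i(\cdot,h)$ converges almost everywhere to the indicator of the cell. A pass is worth $O(\alpha)$ to both players.

A responder never chooses an agreement that pays only the floor if he can pass. If he cannot pass, types sufficiently close to his cell can gain at least $\ell^2/2$. Thus the floor is irrelevant to his choice, and he maximizes payoffs that converge uniformly to the idealized ones. Every limit point of types who choose a move lies in its new cell. Almost every type in the old cell has a unique idealized best move, and eventually chooses it. This proves the claims for the responder.

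It follows that the distribution of responses to each report converges to the idealized distribution. Since $\chi_j\to0$, the speaker's payoffs also converge uniformly to the idealized ones, and the same argument applies to him. ∎

**Lemma 7.** *Far enough along the sequence, near types with $|t|\le3\xi/2$ stay at every simultaneous choice. Removing the cap and the fine changes no type's optimal moves or initial value.*

*Proof.* By Lemma 6 and the fine, the types who arrive are near, and those who stay have $|t|<4\xi$. By Eq. 7, each player stays with conditional probability at most $\eta=17C^2\sigma$.

If the opponent trades, a near type gets $\xi$ from staying and $|t|/2$ from trading, with a combined error of at most $3\sigma\xi+o(1)$. If the opponent stays, he gets at least $-o(1)$ from staying and $(|t|-\xi)^++o(1)$ from trading. For $|t|\le3\xi/2$, the advantage of staying is therefore at least
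$$(1-\eta)(\tfrac14-3\sigma)\xi-\eta\xi/2-o(1),$$
which is positive for small $\sigma$. Both cells contain a positive mass of such types. Release thus has positive probability, and the play that follows is a Bayesian equilibrium for the posteriors of those who stay.

We next bound the gains from release. Write $\omega=\sum\theta_je_j+\mu A+\mu'\mathbf 1$ and $\tilde\theta=\theta/(1+\lambda\mu)$. Before the cap, a type's optimal gain is $(1+\lambda\mu)J_i(\tilde\theta)/k$, where
$$J_1(\tilde\theta)=\max_\pi\Big(A/\lambda+\sum\tilde\theta_je_j\Big)\cdot(\pi-\pi_0).$$
The maximum is over the discounted outcome distributions that player 1 can induce against the forecasts. Define $J_2$ similarly, with the sign of the maximand reversed. Each $J_i$ is 2-Lipschitz in the maximum norm, and is at least $-o(1)$ at every type.

The coordinates of those who stay are within $4\xi$ of $\bar a$. When we add the two players' expected equilibrium values, the terms in $A$ cancel. Hence $EJ_1+EJ_2\le16\xi+o(1)$, and each summand obeys the same bound. By the Lipschitz property, the gain of *any* type from release is eventually at most
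$$\frac{25}{k}\big(\xi+\|\theta-\bar a\|_\infty\big). \tag{8}$$
So the cap never binds.

Finally, a type subject to a fine is near and has $|t|\ge3\xi$, so Eq. 8 is at most $50|t|/k$. Even without the fine, his advantage from trading is at least
$$\big[(1-\eta)(\tfrac16-\sigma)-50\eta/k\big]\,|t|-o(1),$$
which is positive for small $\sigma$. ∎

It remains to remove the floors and allow departures. A type who moves optimally never receives a floor. For responders this was shown above. A speaker gains at least $w_j^2/2$ from any agreement in his round, by Lemmas 5 and 6. In the last round every trader has $|t|>3\xi/2$ and names the sign of $t$, and every agreement gives both players at least $\xi/4$. Hence the proposed strategies earn exactly their auxiliary values in the repeated game.

No strategy earns more. A departure before agreement or release gains $o(\chi_1)$, which is less than the $\chi_1/2$ available in the auxiliary game. Now consider an agreement in round $j$. If it gives a type at least $\chi_j/2$, departure is strictly worse for him than compliance in every period. If it gives him less, any stretch of compliance followed by departure yields less than the floor $\chi_j$. We therefore have a Bayesian equilibrium.

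Every agreement that is reached gives both realized types more than $\chi_j$. Its schedule and punishments thus form a Nash equilibrium of the realized game, and play settles. The probability of a pass in round 1 is at most $2Cw+o(1)$, which is eventually less than $\varepsilon$. This concludes the proof of Theorem 2. ∎
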